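# Optimal Protection Levels Under a General Time-Varying Choice Model with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

Talluri and van Ryzin (2004) showed that an optimal single-leg policy under a general choice model moves through a sequence of efficient offer sets as the remaining capacity grows. Their theorem does not say where the switches occur. We locate them for Poisson arrivals, allowing the arrival rate, the fares, and the choice model to change arbitrarily between any finite number of periods. Each switching point, or protection level, is given up to a lower-order error by an explicit formula. One plots cumulative demand under the more restrictive decision against cumulative demand under the less restrictive one, takes the least concave majorant, and adds the logarithmic means of the two demands over its segments. If $B$ is the larger expected demand, the error is $O(B^{1/2})$ seats. It is $O(B^{1/3})$ if the ratio of the two cumulative demands stays bounded away from one. Neither exponent can be lowered. Beyond these demands, the bounds depend on the fares and choice probabilities only through the logarithm of a spacing parameter. The formula shows that the order in which demand arrives can change an optimal protection level in proportion to total demand.

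*Key words:* revenue management; discrete choice; dynamic programming; protection levels; time-varying demand

## 1. Introduction and Overview

A revenue management system controls a flight by deciding which fare products to offer as seats are sold and departure approaches. The controls are usually stored as protection levels, which are the capacities at which the offer changes. For two fare classes that book in strict low-to-high order, Littlewood (1972) gave the optimal level as a quantile of high-fare demand. When the classes book concurrently, the levels are found by dynamic programming (Lee and Hersh 1993, Liang 1999).

Talluri and van Ryzin (2004) extended the dynamic model to a general discrete choice model. Their main theorem states that only *efficient* sets need be offered, and that the index of the optimal set increases with the remaining capacity and decreases with the remaining time. They note that monotonicity in capacity persists when the choice model and the fares vary over time. Fiig et al. (2010) use the slopes of the efficient frontier to convert the choice problem into one with independent demands. In dynamic pricing, Feng and Xiao (2000) construct optimal thresholds recursively for a finite menu of prices, and Zhao and Zheng (2000) establish monotonicity properties under time-varying demand. These results describe the form of an optimal policy, but its thresholds remain the output of a recursion.

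A second line of work studies approximations. Deterministic models (Gallego and van Ryzin 1994, Liu and van Ryzin 2008) give asymptotically optimal revenue, but they can leave a protection level undetermined within an interval whose length is proportional to demand. For independent demands, Arlotto and Gurvich (2019) obtain bounded regret by using the midpoint of this interval; see also Vera and Banerjee (2021). Such guarantees concern the revenue of a heuristic and do not identify the optimal thresholds.

The work closest to our question is that of Banerjee et al. (2024) on two classes with stationary Poisson demand. They analyze linear threshold policies, observe numerically that the slope of the optimal threshold appears not to depend on the fares, and strengthen a conjecture of Hodge about its long-run shape. We do not address those conjectures. Our subject is the effect of time variation, for which we know of no earlier formula that locates the optimal thresholds in general, even to first order.

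In this paper we give such a formula and determine the worst-case order of its error (Theorems 1 and 2). We work with the continuous-time version of Talluri and van Ryzin's model and place no restriction on the choice probabilities. Ours is an additional statement about their optimal index: it identifies the index in every state outside a band of lower-order width around each explicit threshold.

Several ideas come from other fields. Equating two large-deviation exponents goes back to Chernoff (1952), and the term *ironing* is associated with Myerson (1981). Concave majorants and cube-root corrections are familiar from time-inhomogeneous branching processes and reaction–diffusion fronts (Bovier and Kurkova 2004, Fang and Zeitouni 2012, Mallein 2015, Nolen et al. 2015). Comparison functions of the form "exponential times sine" are standard in the study of such fronts. What is needed here is to join two profiles of opposite sign along a moving boundary, with estimates that are uniform in the demand pattern.

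Section 2 gives the model. Section 3 defines the formula and derives the main theorem. Section 4 shows that the error exponents are sharp and compares the result with traditional rules, and §5 concludes. The longer proofs are in the appendix.

## 2. Model

Time is continuous, and $t\in[0,T]$ is the time remaining. Customers arrive in a Poisson process with rate $\lambda(t)>0$, and each buys at most one seat. The products are $N=\{1,\dots,n\}$, with fares $0\le r_j(t)\le\bar r$. A customer who is offered $S\subseteq N$ buys $j\in S$ with probability $P_j(t,S)$. These probabilities need only be nonnegative and sum to at most one. Let
$$Q_t(S)=\sum_{j\in S}P_j(t,S),\qquad R_t(S)=\sum_{j\in S}r_j(t)P_j(t,S).$$
The horizon is divided into finitely many periods, within each of which the rate, fares, and probabilities are constant. The number and lengths of the periods are arbitrary.

**Example 1.** Two products have fares 800 and 480. Business customers buy only Product 1. Leisure customers buy Product 2 if it is open; if only Product 1 is open, they buy it with probability $1/5$. There are two periods, each with $D$ expected arrivals. In one period all customers are leisure customers, and in the other three-quarters are business customers. In Case I the leisure period occurs first in calendar time. In Case II it occurs last.

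## 3. Optimization

Let $V_t(x)$ be the optimal expected revenue with $x$ seats and time $t$ remaining, and let $\Delta V_t(x)=V_t(x)-V_t(x-1)$. The Bellman equation is
$$\partial_tV_t(x)=H_t(\Delta V_t(x)),\qquad H_t(v)=\lambda(t)\max_{S\subseteq N}\{R_t(S)-vQ_t(S)\},\tag{1}$$
for $x\ge1$, with $V_0(x)=V_t(0)=0$. Offering a maximizing set is optimal. The recursion of Talluri and van Ryzin is the Euler discretization of (1).

### 3.1. Efficient Sets and Protection Levels

The function $H_t$ is convex, nonincreasing, and piecewise linear on the real line, and it vanishes on $[\bar r,\infty)$. At time $t$, choose one set for each corner of the increasing concave frontier of the points $(Q_t(S),R_t(S))$. This gives efficient sets $S_0=\emptyset,S_1,\dots,S_m$ whose marginal revenue ratios
$$v_k(t)=\frac{R_t(S_k)-R_t(S_{k-1})}{Q_t(S_k)-Q_t(S_{k-1})}$$
satisfy $\bar r\ge v_1(t)>\dots>v_m(t)>0$. The largest optimal index $k^*(t,x)$ is at least $k$ exactly when $\Delta V_t(x)\le v_k(t)$. Define
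$$p(t,v)=\#\{x\ge1:\Delta V_t(x)>v\}.$$
Marginal values are nonnegative and nonincreasing in $x$ (see §3.3), so
$$k^*(t,x)\ge k\iff x>p(t,v_k(t)).\tag{2}$$
Thus $p(t,v_k(t))$ is the protection level for $S_{k-1}$, and the function $p$ determines an optimal policy.

From now on, fix $t$ and $v\in(0,\bar r]$. For $s\le t$, let
$$a(s)=-H_s'(v+),\qquad b(s)=-H_s'(v-),\qquad A(s)=\int_0^sa,\qquad B(s)=\int_0^sb.$$
The numbers $a(s)\le b(s)$ are the smallest and largest sales rates among the sets that are optimal when a seat is worth $v$. They differ exactly when $v$ is a marginal revenue ratio at time $s$.

Let $\delta$ be the largest number in $(0,v]$ such that every $H_s$, $s\le t$, is linear on $[v-\delta,v]$ and on $[v,v+\delta]$. Our spacing parameter is
$$\Lambda=\log(3\bar r/\delta)>1.$$

In Example 1 we may take $S_1=\{1\}$ and $S_2=\{1,2\}$ in both periods, with $v_1=800$ and $v_2=400$. For $v=400$, the ratio $a/b$ is $0.2$ in the leisure period and $0.8$ in the other. In both cases $A(T)=D$, $B(T)=2D$, and $\Lambda=\log6$.

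### 3.2. The Ironed Logarithmic Mean

The logarithmic mean of $0\le\alpha\le\beta$ is
$$L(\alpha,\beta)=\int_0^1\alpha^u\beta^{1-u}\,du=\frac{\beta-\alpha}{\log\beta-\log\alpha},$$
with $L(\beta,\beta)=\beta$ and $L(0,\beta)=0$.

Plot $A(s)$ against $B(s)$ for $0\le s\le t$. The least concave majorant of this polygon has its vertices on the polygon, at times $0=s_0<\dots<s_I=t$. We call $[s_{i-1},s_i]$ the $i$th *block*. Let $A_i$ and $B_i>0$ be the increments of $A$ and $B$ over it. The slopes $\rho_i=A_i/B_i$ decrease in $i$, and
$$A(s)-A(s_{i-1})\le\rho_i\,[B(s)-B(s_{i-1})],\qquad s_{i-1}\le s\le s_i.\tag{3}$$

**Definition 1.** The *ironed logarithmic mean* of the rates $(a,b)$ on $[0,t]$ is
$$\Phi=\sum_{i=1}^IL(A_i,B_i).$$
If $B(t)=0$, we set $\Phi=0$.

Note that $0\le\Phi\le B(t)$. In Case I of Example 1 the polygon is already concave, so each period is a block and
$$\Phi=[L(0.8,1)+L(0.2,1)]D\approx1.393D.$$
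In Case II the periods merge into one block, and $\Phi=L(D,2D)\approx1.443D$.

### 3.3. Characterization of the Optimal Policy

Extend the marginal values by $\Delta V_s(x)=2\bar r$ for integers $x\le0$, and put
$$w(s,x)=\frac{\Delta V_s(x)-v}{\delta},\qquad F_s(u)=\frac{H_s(v)-H_s(v+\delta u)}{\delta}.$$
Differencing (1) gives, for every integer $x$,
$$\partial_sw(s,x)=F_s(w(s,x-1))-F_s(w(s,x)).\tag{4}$$
We will use (4) with other functions $F_s$ as well, always nondecreasing, uniformly Lipschitz, and piecewise continuous in $s$. A *subsolution* is absolutely continuous in $s$ and satisfies (4) with $\le$ almost everywhere. A *supersolution* satisfies it with $\ge$. The following comparison principle is standard.

**Lemma 1.** *Let $U_1$ be a subsolution and $U_2$ a supersolution on a time interval. Suppose that $U_1\le U_2$ initially and that, for some $x_0$, $U_1\le U_2$ at all times when $x\le x_0$. Then $U_1\le U_2$ throughout.*

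**Proof.** Use induction on $x$. If the inequality holds at $x-1$, then at $x$ we have $\partial_s(U_1-U_2)\le F_s(U_2)-F_s(U_1)$. This is nonpositive whenever $U_1>U_2$, so the difference cannot become positive. □

For $c_1>c_2$, the *solution with data $(c_1,c_2)$* equals $c_1$ at all times for $x\le0$ and starts from $c_2$ for $x\ge1$. It is found by solving (4) for $x=1,2,\dots$ in turn. Comparison with constants shows that it stays in $[c_2,c_1]$. Comparison with its own translate shows that it is nonincreasing in $x$. This applies to $w$, so $\Delta V_s(x)$ is nonnegative and nonincreasing in $x$.

We next replace the choice model by the *two-rate equation*, which is (4) with
$$F_s(u)=a(s)\max\{u,0\}+b(s)\min\{u,0\}.\tag{5}$$
Let $\underline w[a,b]$ and $\overline w[a,b]$ be its solutions with data $(1,-e^\Lambda)$ and $(e^\Lambda,-1)$, respectively.

**Lemma 2.** *If $0\le\tilde a\le a$ and $\tilde b\ge b$ are step functions, then $\underline w[\tilde a,b]\le w\le\overline w[a,\tilde b]$.*

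**Proof.** The data of $w$ are $(2\bar r-v)/\delta\in[1,e^\Lambda]$ and $-v/\delta\in[-e^\Lambda,-1]$. The original $F_s$ is concave, with slope $b(s)$ on $(-1,0)$ and slope $a(s)$ on $(0,1)$.

On $(-\infty,1]$, its slope is therefore at least that of the two-rate function for $(\tilde a,b)$. Because $\underline w[\tilde a,b]$ takes values in this range and is nonincreasing in $x$, it is a subsolution of the original equation. On $[-1,\infty)$, the slope of $F_s$ is at most that of the two-rate function for $(a,\tilde b)$, so $\overline w[a,\tilde b]$ is a supersolution. Apply Lemma 1. □

The next two lemmas carry the main work (see the appendix for proofs). In both, $0\le a\le b$ are arbitrary step functions on $[0,t]$, $\Lambda\ge1$, and for some $\varepsilon\in(0,1)$,
$$A(s)\le(1-\varepsilon)B(s)\quad\text{for all }s\le t.\tag{6}$$
Write $E=(B(t)/\varepsilon)^{1/3}+\Lambda/\varepsilon$. The letter $c$ denotes an absolute constant, which may change from one statement to the next.

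**Lemma 3.** *There are a step function $0\le\tilde a\le a$ and an integer $x\ge\Phi-cE$ such that $\underline w[\tilde a,b](t,x)>0$.*

**Lemma 4.** *There is an integer $x\le\Phi+cE$ such that $\overline w[a,b](t,x)<0$.*

Together with Lemma 2, they yield the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following properties. Consider any instance of the model of §2, any $t\le T$, and any $v\in(0,\bar r]$.*

*(i) Without further assumptions,*
$$|p(t,v)-\Phi|\le c\left(\sqrt{\Lambda B(t)}+\Lambda\right).$$

*(ii) If (6) holds for some $\varepsilon\in(0,1)$, then*
$$|p(t,v)-\Phi|\le c\left[\left(\frac{B(t)}{\varepsilon}\right)^{1/3}+\frac{\Lambda}{\varepsilon}\right].$$

*In particular, take $v=v_k(t)$. If $x$ exceeds $\Phi$ by more than the applicable bound, then $k^*(t,x)\ge k$. If $x$ falls short of $\Phi$ by more than that bound, then $k^*(t,x)<k$.*

**Proof.** Because $w(t,x)>0$ exactly when $x\le p(t,v)$, part (ii) follows from Lemmas 2–4.

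For part (i), write $B=B(t)$ and let $0<\varepsilon\le1/2$. Both pairs $((1-\varepsilon)a,b)$ and $(a,b/(1-\varepsilon))$ satisfy (6), and they have the same blocks as $(a,b)$. Since $L$ is monotone and homogeneous of degree one, the ironed mean of the first pair is at least $(1-\varepsilon)\Phi$, and that of the second is at most $\Phi/(1-\varepsilon)$. Apply Lemma 3 to the first pair and Lemma 4 to the second. By Lemma 2,
$$|p(t,v)-\Phi|\le2\varepsilon B+c\left[(2B/\varepsilon)^{1/3}+\Lambda/\varepsilon\right].$$
Take $\varepsilon=\frac12\sqrt{\Lambda/B}$ if $B\ge\Lambda$, and $\varepsilon=\frac12$ otherwise. The last assertion follows from (2). □

If all arrival rates in a fixed instance are multiplied by $D$, then $\Phi$ is multiplied by $D$ and $\Lambda$ does not change. The theorem therefore gives the limit of $p(t,v)/D$ for every instance. Also, the proof gives strict inequalities for $\Delta V_t$ at two capacities. The same bounds consequently hold for the discrete recursion of Talluri and van Ryzin once its step is small enough, depending on the instance. We make no claim for a fixed step.

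The formula has the following informal explanation. Between $A(t)$ and $B(t)$, the sign of $\Delta V_t(x)-v$ is decided by two rare events: selling out at the low rate, and having seats left at the high rate. For Poisson variables with means $\alpha<\beta$, the two tails have equal exponents at $L(\alpha,\beta)$. However, a path counts only if it stays on its own side of all later protection levels. The concave majorant accounts for this constraint.

## 4. Sharpness and Implications

### 4.1. Sharpness of the Error Bounds

The square-root term already appears in Littlewood's rule. The cube-root term can arise from a gradual change in the mix of customers (see the appendix for a proof).

**Theorem 2.** *There are a constant $c'>0$ and two sequences of instances, each with $\Lambda$ fixed and $B(t)\to\infty$, such that:*

*(i) in the first sequence, $p(t,v)-\Phi\ge c'B(t)^{1/2}$;*

*(ii) in the second, (6) holds with $\varepsilon=1/2$ and $\Phi-p(t,v)\ge c'B(t)^{1/3}$.*

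*The second sequence has two products with fixed fares and independent demands.*

### 4.2. The Order of Arrivals

**Proposition 1.** *For all step functions $0\le a\le b$,*
$$A(t)\le\int_0^tL(a(s),b(s))\,ds\le\Phi\le L(A(t),B(t))\le\tfrac12[A(t)+B(t)].$$
*Suppose $b>0$. If $a/b$ is nonincreasing in the remaining time, the second inequality is an equality. If $a/b$ is nondecreasing, the third is.*

**Proof.** The outer inequalities follow from $\alpha\le\alpha^u\beta^{1-u}\le u\alpha+(1-u)\beta$. The function $L$ is concave and homogeneous, hence superadditive, which gives the inner ones. If $a/b$ is nonincreasing, the polygon is concave and $a/b$ is constant on each block. If $a/b$ is nondecreasing, the polygon is convex and there is one block. □

Thus, when high-value demand becomes relatively stronger toward departure, the mean is taken period by period. In the reverse order, demand is totaled first.

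### 4.3. Independent Demand Model

Suppose the fares $r_1>\dots>r_n>0$ are fixed and requests for Product $j$ arrive at rate $\lambda_j(s)$. Product $k$ may optimally be opened when $x>p(t,r_k)$ and closed otherwise. For $v=r_k$ we have
$$a=\lambda_1+\dots+\lambda_{k-1},\qquad b=a+\lambda_k.$$
The value of $\Phi$ thus depends on the fares only through their order. If Product $k$ accounts for at least a fraction $\varepsilon$ of the expected demand for Products $1,\dots,k$ over every interval $[0,s]$, then the cube-root bound applies.

### 4.4. Comparisons to Traditional Rules

The deterministic linear program has dual $\min_{u\ge0}\{ux+\int_0^tH_s(u)\,ds\}$. The bid price $v$ solves it for every $x\in[A(t),B(t)]$, so it does not identify a switching point within this interval. Table 1 compares the optimal level in Example 1 with two familiar ways of selecting one.

**Table 1. Leading term of the protection level for Product 1 at time $T$ in Example 1**

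| Rule | Case I | Case II |
|---|---|---|
| Fixed quantile of Poisson demand with mean $A(T)$ | $D$ | $D$ |
| Midpoint of $[A(T),B(T)]$ | $1.5D$ | $1.5D$ |
| Optimal policy (Theorem 1, coefficients rounded) | $1.393D$ | $1.443D$ |

The two cases have the same distribution of total demand from each segment. No rule based on those totals alone can therefore locate the optimal level to within $o(D)$ in both. This is a statement about the location of the optimal policy. As the bounded-regret results cited in §1 show, a different threshold need not lose much revenue.

## 5. Conclusion

Efficient sets determine which offers an optimal policy uses. For Poisson arrivals with piecewise constant data, the ironed logarithmic mean determines where it switches between them, up to errors whose exponents are sharp. Two questions seem worth pursuing. One is the coefficient of the cube-root term under smoothly varying demand. The other is the corresponding formula for time-varying Bernoulli arrivals with a fixed step.

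## Appendix. Proofs

### Two Comparison Functions

For $\kappa>0$ and $0<\omega\le1$, define
$$f(z)=1-e^{-\kappa z}\quad(z\in\mathbb R),\qquad g(z)=\begin{cases}\sin(\omega z)/\omega,&0\le z\le\pi/\omega,\\0,&z>\pi/\omega,\end{cases}\qquad\nu=\frac{\sin\omega}{\omega}.$$
For $z\ge0$, $f(z)$ is nondecreasing in $\kappa$ and $g(z)$ is nonincreasing in $\omega$. Also $g\le1/\omega$, $g(z)\ge\nu z$ on $[0,1]$, and $1\ge\nu\ge1-\omega^2/6\ge e^{-\omega^2}$. We use the elementary inequalities
$$e^{u/2}\le\frac{e^u-1}{u}\le e^u,\qquad\frac{u}{1-e^{-u}}\ge1+\frac u2\qquad(u>0).\tag{7}$$

Given a moving boundary $y(s)$, write $z=y(s)-x$ and $\zeta=-z$. Given also $J(s)$, $K(s)$, and $\theta,\eta>0$, define
$$\underline U(s,x)=\begin{cases}e^{-J+\theta z}g(z),&z\ge0,\\-e^{-K+\eta\zeta}f(\zeta),&\zeta\ge0,\end{cases}\qquad
\overline U(s,x)=\begin{cases}e^{-J+\theta z}f(z),&z\ge0,\\-e^{-K+\eta\zeta}g(\zeta),&\zeta\ge0.\end{cases}$$
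For all sufficiently negative $x$ we have $\underline U=0$ and $\overline U\ge e^\Lambda$, uniformly on a compact time interval. The condition at $x\le x_0$ in Lemma 1 therefore holds whenever we compare $\underline U$ with $\underline w$ or $\overline w$ with $\overline U$.

In the next two lemmas, $F$ is given by (5), $0\le a\le b$, and $b$ is a step function. A dot denotes a time derivative.

**Lemma 5.** *Let $a$ be a step function, let $\theta,\eta,\omega$ be constant, and put $\gamma=\theta+\eta$ and $\kappa=2\gamma$. Suppose*
$$\dot y=a\nu e^\theta,\qquad\dot J=\theta\dot y+a(1-e^\theta\cos\omega),\qquad\dot K=b(1-e^{-\eta})-\eta\dot y.$$
*If $e^{K-J}\ge e^{2\gamma}-1$ whenever $a>0$, then $\underline U$ is a subsolution.*

**Proof.** For $0<z<\pi/\omega$, differentiation and the addition formula give
$$\partial_s\underline U=ae^{-J+\theta z}\,\frac{e^\theta\sin(\omega(z+1))-\sin(\omega z)}{\omega}\le a[\underline U(s,x-1)-\underline U(s,x)],$$
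because $\omega(z+1)<2\pi$. For $z>\pi/\omega$, both sides of (4) vanish. Where $a>0$, the values $z=0$ and $z=\pi/\omega$ occur only at isolated times. Where $a=0$, both sides of (4) vanish at these values.

For $\zeta>0$, differentiation shows that the required inequality is
$$e^{-K+\eta\zeta}\left[\dot yf'(\zeta)-be^{-\eta}f(\zeta)\right]\le F(\underline U(s,x-1)).\tag{8}$$
By (7),
$$f(\zeta)-f(\zeta-1)=\frac{e^\kappa-1}{\kappa}f'(\zeta)\ge e^\gamma f'(\zeta).$$
Moreover, $\dot ye^{-\gamma}\le be^{-\eta}$. The bracket in (8) is thus at most $-be^{-\eta}f(\zeta-1)$, which proves (8) for $\zeta\ge1$.

For $0<\zeta<1$, the same two facts and convexity of the exponential bound the bracket by
$$-\dot ye^{-\gamma}f(\zeta-1)\le\dot ye^{-\gamma}(1-\zeta)(e^{2\gamma}-1).$$
The right side of (8) is now
$$ae^{-J+\theta(1-\zeta)}g(1-\zeta)\ge\dot y(1-\zeta)e^{-J-\theta\zeta}.$$
If $a=0$, then $\dot y=0$ and (8) holds. Otherwise it follows from $\eta\zeta-\gamma\le-\theta\zeta$ and the hypothesis on $K-J$. □

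**Lemma 6.** *Let $a$ be piecewise continuous, let $\kappa,\omega,\mu$ be constant, and let $\theta,\eta$ be positive, nondecreasing, and continuously differentiable. Suppose*
$$\dot y=b\nu e^{-\eta},\qquad\dot J=\theta\dot y-a(e^\theta-1)+\mu,\qquad\dot K=b(1-e^{-\eta}\cos\omega)-\eta\dot y+\frac{\pi\dot\eta}{\omega}.$$
*Then $\overline U$ is a supersolution provided that, at all times,*
$$\left[\kappa\dot y-ae^\theta(1-e^{-\kappa})\right]e^{-\kappa z}+(\dot\theta z-\mu)f(z)\ge0\quad\text{for all }z>0,\tag{9}$$
$$e^{J-K}\ge\kappa e^{\theta+\eta}/\nu.\tag{10}$$

**Proof.** For $z>0$, the left side of (4) minus its right side is $e^{-J+\theta z}$ times the expression in (9).

For $0<\zeta<\pi/\omega$, use $\dot\eta\zeta\le\pi\dot\eta/\omega$ and the addition formula to obtain
$$\partial_s\overline U+F(\overline U(s,x))\ge-be^{-K+\eta(\zeta-1)}\frac{\sin(\omega(\zeta-1))}{\omega}.$$
If $\zeta\ge1$, the right side equals $F(\overline U(s,x-1))$. If $\zeta<1$, it is at least $be^{-K-\eta}\nu(1-\zeta)$, whereas $F(\overline U(s,x-1))\le be^{-J+\theta}\kappa(1-\zeta)$. So (10) suffices.

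For $\zeta>\pi/\omega$, the left side of (4) is zero and the right side is nonpositive. Where $b>0$, the values $\zeta=0$ and $\zeta=\pi/\omega$ occur only at isolated times. Where $b=0$, both sides vanish at these values. □

### Parameters for Lemmas 3 and 4

If $B(t)=0$, the two-rate solutions are constant in time and both lemmas are immediate. Otherwise let $M=B(t)+\varepsilon^{-2}$. On block $i$, set
$$\gamma_i=\min\{\log(1/\rho_i),M\},$$
with $\log(1/0)=\infty$. By (6), $\varepsilon\le\gamma_1\le\dots\le\gamma_I\le M$. With each $\gamma>0$ associate $\theta$ and $\eta$ by
$$e^\theta=\frac{e^\gamma-1}{\gamma}=\int_0^1e^{\gamma u}du,\qquad e^{-\eta}=\frac{1-e^{-\gamma}}{\gamma}=\int_0^1e^{-\gamma u}du.\tag{11}$$
Both are positive and increasing in $\gamma$, and $\theta+\eta=\gamma$. By (7), $\theta\ge\gamma/2$ and $e^\eta-1\ge\gamma/2$. We regard $\gamma,\theta,\eta$ as step functions of time, with values $\gamma_i,\theta_i,\eta_i$ on block $i$.

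Since $e^{\gamma_i}\rho_i\le1$, (3) implies
$$\int_{s_{i-1}}^s(b-e^{\gamma_i}a)\ge0,\qquad s_{i-1}\le s\le s_i.\tag{12}$$
It also follows that $e^{\theta_i}A_i\le e^{-\eta_i}B_i\le B_i$. When $\gamma_i=\log(1/\rho_i)$, both $e^{\theta_i}A_i$ and $e^{-\eta_i}B_i$ equal $L(A_i,B_i)$. On the other blocks, all three of these numbers are at most $B_i/M$. Hence
$$\Phi-1\le\int_0^tae^\theta\le\int_0^tbe^{-\eta}\le\min\{\Phi+1,M\}.\tag{13}$$

For integers $j\ge0$ with $\Gamma_j=2^j\varepsilon\le M$, let *stage $j$* consist of the blocks with $\Gamma_j\le\gamma_i<2\Gamma_j$. Some stages may be empty. Define
$$\omega_j=(\Gamma_j/M)^{1/3},\qquad h_j=\frac{\Gamma_j}{\omega_j}=M\omega_j^2,\qquad d_j=\left\lceil\frac{2(\Lambda+40h_j)}{\Gamma_j}\right\rceil.$$
We use $\omega=\omega_j$ during stage $j$. Note that $\omega_j\le1$ and $h_j=2^{2j/3}h_0\ge\max\{1,\Gamma_j\}$. In particular, $\omega_j\le\Gamma_j$. Summing geometric series gives
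$$\frac1{\omega_0}=(M/\varepsilon)^{1/3}\le E,\qquad\sum_jd_j\le\frac{4\Lambda}{\varepsilon}+81\sum_j\frac1{\omega_j}\le cE.\tag{14}$$

Put $\theta_0=\eta_0=0$, and let $\omega(i)$ be the value of $\omega$ on block $i$. Summing over all blocks in stages $0,\dots,j$,
$$\sum_i\frac{\pi(\theta_i-\theta_{i-1})}{\omega(i)}\le\sum_{l\le j}\frac{2\pi\Gamma_l}{\omega_l}\le17h_j,\tag{15}$$
and the same holds with $\eta$ in place of $\theta$.

Finally, $\Gamma_j/\omega_0=2^jh_0\le h_j^{3/2}\le e^{h_j}$. During stage $j$ we therefore have
$$-\Lambda-1+\log\omega_0-18h_j+\tfrac12\Gamma_jd_j\ \ge\ \log\Gamma_j+20h_j\ \ge\ \log(4\gamma e^{4\gamma}).\tag{16}$$

### Proof of Lemma 3

In each stage $j$, set $\tilde a=0$ until the integral of $ae^\theta$ from the start of the stage reaches $d_j$, or until the stage ends. Set $\tilde a=a$ for the rest of the stage.

Construct $\underline U$, with $\kappa=2\gamma$, as follows. Begin with
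$$y=-1/\varepsilon,\qquad J=\log(1/\omega_0),\qquad K=-\Lambda-1.$$
At the start of each block $i$, including the first, add $\pi(\theta_i-\theta_{i-1})/\omega(i)$ to $J$. Within blocks, let $y,J,K$ follow the equations of Lemma 5 for the rates $(\tilde a,b)$.

At time zero, $\underline U\le1$ everywhere. For $x\ge1$ we have $\kappa\zeta\ge1$, so $\underline U\le-e^{\Lambda+1}(1-e^{-1})\le-e^\Lambda$. Thus $\underline U\le\underline w[\tilde a,b]$ initially.

At a block boundary, $\underline U$ does not increase. Its negative part grows in magnitude because $\eta$ and $\kappa$ do not decrease. In its positive part, $g$ does not increase, and the addition to $J$ offsets the change in $\theta$ on the new support $z\le\pi/\omega(i)$.

It remains to check the condition on $K-J$. Using $\gamma e^\theta=e^\gamma-1$, $\nu\le1$, and $e^\eta-1\ge\gamma/2$, we find that within blocks
$$\begin{aligned}\dot K-\dot J&=b(1-e^{-\eta})-\gamma\dot y-\tilde a(1-e^\theta\cos\omega)\\
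&\ge(1-e^{-\eta})(b-e^\gamma\tilde a)-\omega^2ae^\theta\\
&\ge(1-e^{-\eta})(b-e^\gamma a)+\tfrac12\gamma e^\theta(a-\tilde a)-\omega^2ae^\theta.\end{aligned}$$
Integrate up to a time in stage $j$ at which $\tilde a>0$. The first term contributes a nonnegative amount, by (12) applied block by block. The second contributes at least $\Gamma_jd_j/2$. The third subtracts at most $M\omega_j^2=h_j$, by (13). Including the initial values and the jumps (15), $K-J$ is at least the left side of (16). Therefore $e^{K-J}\ge4\gamma e^{4\gamma}\ge e^{2\gamma}-1$.

Lemmas 1 and 5, applied on successive blocks, give $\underline U\le\underline w[\tilde a,b]$ at time $t$. The final position of the boundary satisfies
$$y(t)\ge-\frac1\varepsilon+\int_0^tae^\theta-\sum_jd_j-\int_0^t\omega^2ae^\theta.$$
A block $i$ in stage $j$ contributes to the last integral at most
$$\omega_j^2e^{-\eta_i}B_i\le\frac{\omega_j^2B_i}{\Gamma_j}=\frac{B_i}{M\omega_j},$$
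so that integral is at most $1/\omega_0$. By (13) and (14), $y(t)\ge\Phi-cE$. At the integer $x\in[y(t)-1,y(t))$ we have $\underline U(t,x)>0$, which proves the lemma. □

### Proof of Lemma 4

Construct $\overline U$ with $\kappa=2(e^{2\gamma}-1)$ and $\mu=0$. Begin with
$$y=1/\varepsilon,\qquad J=-\Lambda-1,\qquad K=\log(1/\omega_0).$$
At the start of each block $i$, including the first, add $\pi(\eta_i-\eta_{i-1})/\omega(i)$ to $K$. If the block is the first of stage $j$, follow this with a *shift*: add $d_j$ to $y$ and $\theta_id_j$ to $J$. Within blocks, use the equations of Lemma 6, with $\dot\theta=\dot\eta=0$.

Just before the first shift, $\overline U\ge-1$ everywhere and $\overline U\ge e^\Lambda$ for $x\le0$. So $\overline w\le\overline U$ at that point. Later changes of $\theta,\eta,\kappa,\omega$, together with the additions to $K$, do not decrease $\overline U$. This follows from the same monotonicity properties as in the preceding proof.

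A shift also preserves $\overline w\le\overline U$. To see this, let $z$ be measured before the shift.

- If $z\ge0$, the new value is $e^{-J+\theta z}f(z+d_j)$, where $J$ has its old value. This is no smaller than before.
- If $-d_j<z<0$, the old value is nonpositive and the new value is positive.
- If $z\le-d_j$, the new value at $x$ is the old value at the integer $x-d_j$. This is at least $\overline w(s,x-d_j)\ge\overline w(s,x)$.

We next check (9) and (10). Since $\omega^2\le\omega\le\gamma$, we have $\nu\ge e^{-\gamma}$. By (7),
$$\frac{\kappa}{1-e^{-\kappa}}\ge e^{2\gamma}\ge\frac{e^\gamma}{\nu},$$
and (9) follows because $a\le b$. Within blocks, $\gamma e^{-\eta}=1-e^{-\gamma}$ gives
$$\dot J-\dot K=\gamma\dot y-a(e^\theta-1)-b(1-e^{-\eta}\cos\omega)\ge(e^{-\eta}-e^{-\gamma})(b-e^\gamma a)-\omega^2b.$$
Up to any time in stage $j$, the integral of this expression is at least $-h_j$, by (12). The shift at the start of the stage adds at least $\Gamma_jd_j/2$ to $J$. With the initial values and (15), $J-K$ is therefore at least the left side of (16). Hence
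$$e^{J-K}\ge4\gamma e^{4\gamma}\ge\kappa e^{2\gamma}\ge\kappa e^\gamma/\nu,$$
which is (10).

Lemmas 1 and 6 now give $\overline w\le\overline U$ at time $t$. By (13) and (14),
$$y(t)\le\frac1\varepsilon+\sum_jd_j+\int_0^tbe^{-\eta}\le\Phi+cE.$$
At the integer $x\in(y(t),y(t)+1]$ we have $\overline U(t,x)<0$. □

### Proof of Theorem 2

**(i)** Take $\lambda=1$ and a single product with fare 1, which every customer buys if it is offered. Let $\bar r=1$ and $v=1/4$. Then $a=b=1$, $\Phi=B(t)=t$, and $\Lambda=\log12$. Here $\Delta V_t(x)=\Pr(Z\ge x)$, where $Z$ is Poisson with mean $t$. By the central limit theorem, $(p(t,v)-t)/\sqrt t$ converges to the upper quartile of the standard normal distribution, which is positive.

**(ii)** Take $\lambda=1$, fares $r_1=\bar r=2$ and $r_2=1$, and $v=1$. A customer at time $s$ requests Product 1 with probability $a(s)$ and Product 2 otherwise. Then $b=1$, $B(t)=t$, and $\Lambda=\log6$. We first analyze the two-rate equation for the smooth rate
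$$a(s)=e^{-\gamma(s)},\qquad\gamma(s)=G(1+s/t),\qquad0\le s\le t.$$
The constant $G$ is fixed and large enough that
$$G^{1/3}\ge250,\qquad G^{1/3}/300>3\pi\log(3G),\tag{17}$$
and $t\to\infty$.

Let $\theta_*(s)$ and $\eta_*(s)$ correspond to $\gamma(s)$ through (11), and put
$$\Phi_*=\int_0^tL(a,1)=\int_0^te^{-\eta_*}\ge\frac{t}{3G}.$$
By (7), $d\eta_*/d\gamma=1/\gamma-1/(e^\gamma-1)$ lies between $0$ and $\min\{1/2,1/\gamma\}$. Hence $\dot\theta_*\ge G/(2t)$ and $0\le\dot\eta_*\le1/t$.

Apply Lemma 6 with
$$\omega=t^{-1/3},\qquad\kappa=(G^2/t)^{1/3},\qquad\mu=\tfrac1{25}G^{1/3}t^{-2/3},$$
$$\theta=\theta_*-\mu/2,\qquad\eta=\eta_*+\mu/2+\log\nu.$$
Then $\dot y=ae^\theta=e^{-\eta_*-\mu/2}$. For all large $t$,
$$\kappa,\mu\le1,\qquad\theta\ge G/3,\qquad0<\eta\le\log(3G),\qquad\frac1{3G}\le\dot y\le1.$$

The first term of (9) equals $\dot y(\kappa-1+e^{-\kappa})e^{-\kappa z}$, which is at least $\kappa^2e^{-\kappa z}/(9G)$. If $\kappa z\le1$, this is at least $\mu$. If $\kappa z\ge1$, then $\dot\theta z\ge G/(2t\kappa)\ge\mu$. In either case (9) holds.

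Next, $\theta+\eta=\gamma+\log\nu$ and $\gamma\dot y=(1-a)e^{-\mu/2}$. Therefore
$$\begin{aligned}\dot J-\dot K&=[\gamma\dot y-(1-a)]+\dot y\log\nu+\dot y\left(\frac{\cos\omega}{\nu}-1\right)+\mu-\frac{\pi\dot\eta}{\omega}\\
&\ge\frac\mu2-\left(\frac32+\pi\right)t^{-2/3}\ge0,\end{aligned}$$
where the last step uses (17). Choose
$$K(0)=\frac{\pi\eta(0)}{\omega}+\log\frac1\omega,\qquad J(0)=K(0)+2G,\qquad y(0)=\frac3G\left[J(0)+\Lambda+\log\frac2\kappa\right].$$
Condition (10) holds at all times, because $\kappa e^{\theta+\eta}/\nu=\kappa e^\gamma\le e^{2G}$.

Initially $\overline U\ge-1$ everywhere. For large $t$ we have $y(0)\ge1$, so $x\le0$ implies $f(z)\ge\kappa/2$ and $\overline U(0,x)\ge e^\Lambda$. Lemmas 1 and 6 now show that $\overline w[a,1](t,x)<0$ at the integer $x\in(y(t),y(t)+1]$. Moreover,
$$y(t)=y(0)+e^{-\mu/2}\Phi_*\le\Phi_*+y(0)-\frac{\mu\Phi_*}{4}\le\Phi_*-\frac1G\left[\frac{G^{1/3}}{300}-3\pi\log(3G)\right]t^{1/3}+O(\log t).$$
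The bracket is positive by (17).

To obtain an instance of §2, replace $a$ by its averages on a fine grid. The value $\overline w[a,1](t,x)$ is determined by finitely many Lipschitz differential equations, so it remains negative if the grid is fine enough. The averaged rate is nonincreasing, so by Proposition 1 its ironed mean $\Phi$ can also be brought within one of $\Phi_*$. Condition (6) holds with $\varepsilon=1/2$ because $a\le e^{-G}$. Lemma 2 gives $p(t,1)\le y(t)\le\Phi-c't^{1/3}$ for some $c'>0$ and all large $t$. □
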